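# Operations that generate total dual integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook showed that total dual integrality survives Fourier–Motzkin elimination of a variable whose coefficients are 0, 1 or −1. We prove a converse. A feasible rational system is totally dual integral if and only if it arises from the natural system for a product of a simplex and an orthant by four operations: such eliminations, unimodular affine substitutions, addition of implied inequalities, and deletion of inequalities dominated by nonnegative integer combinations of the others. The derivation may need exponentially many variables, and it may need fractional right-hand sides even when the final system is integral.

*Total dual integrality, Fourier–Motzkin elimination, Hilbert bases, unimodular triangulations*

## 1. Introduction

Let $Ax\le b$ be a rational system, with equations written as pairs of inequalities. It is *totally dual integral* (TDI) if, whenever $w$ is integral and $\max\{wx: Ax\le b\}$ is finite, the dual program has an integral optimal solution. If $b$ is also integral, then the system defines an integer polyhedron, by the theorem of Hoffman [10] and Edmonds and Giles [6]. A TDI system is thus a common form of a combinatorial min-max theorem.

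Giles and Pulleyblank [8] proved that each rational polyhedron has a TDI system with integral left-hand sides. Schrijver [14] proved that a full-dimensional one has exactly one such system that is minimal under inclusion, its *Schrijver system*.

Cook [4] examined which operations on linear systems preserve total dual integrality (see also [15, §22.5]). His main theorem concerns Fourier–Motzkin elimination, which can destroy the property in general but preserves it when the eliminated variable has coefficients $0,\pm1$. We show that this special case, together with some bookkeeping, produces every feasible TDI system.

The operations are the following.

* **(S)** Substitute $Ux+u$ for $x$, where $U$ is integral, $\det U=\pm1$, and $u$ is rational.
* **(E)** Eliminate a variable whose coefficients are all $0$, $1$ or $-1$. That is, keep the inequalities in which it has coefficient $0$, and replace the others by all sums of one with coefficient $1$ and one with coefficient $-1$.
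* **(A)** Add a rational inequality implied by the system.
* **(D)** Delete an inequality that is dominated by the remaining ones.

Here $ax\le\gamma$ is *dominated* by inequalities $a_ix\le b_i$ if $a=\sum\lambda_ia_i$ and $\gamma\ge\sum\lambda_ib_i$ for some nonnegative integers $\lambda_i$. Derivations start from a *simplex system*

$$x\ge0,\qquad \sum_{i\in I}x_i\le\beta,\qquad x_i\le 0\quad(i\in I_0), \tag{1}$$

where $I$ and $I_0$ are disjoint and $\beta>0$ is rational. The middle inequality is omitted if $I$ is empty. The matrix of (1) is totally unimodular, so (1) is TDI.

Our main result is that *a feasible rational system is TDI if and only if it can be derived from a simplex system by (S), (E), (A) and (D)* (Theorem 2.13). For the Schrijver system of a full-dimensional polyhedron, it is enough to make one substitution and then alternate eliminations with deletions (Theorem 2.12).

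For example, Cook obtains $\{2x_1-x_2\le0,\ x_2\le0\}$, which is not TDI, by eliminating from a unimodular system a variable with a coefficient 2. Start instead from the unimodular system

$$-x_4\le0,\qquad x_1-x_2-x_4\le0,\qquad -x_3+x_4\le0,\qquad x_2+x_3+x_4\le0 .$$

Operation (E) applies to $x_4$ and then to $x_3$. After a duplicate is deleted, it gives $\{2x_1-x_2\le0,\ x_2\le0,\ x_1\le0\}$, the Schrijver system of the same cone.

Totally unimodular matrices have a constructive description by Seymour's theorem [16]. We know of no earlier one for TDI systems. Ours does not give short certificates, and none should be expected, since recognizing integral TDI systems is co-NP-complete [5], even for cones [13].

The closest earlier result is the theorem of Knudsen, Mumford and Waterman [11] that some multiple of every integer polytope has a unimodular triangulation. It has since been made effective [9], extended to maps [1], and extended to all large multiples [12]. These results cut a polytope into many simplices. We need to reach it from a single simplex, one coordinate at a time. Our proof does not use them, and it yields the existence of the triangulation as a consequence (Corollary 2.16).

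The next lemma settles the role of (A) and (D).

**Lemma 1.1.** *The four operations preserve total dual integrality. If $T$ is a TDI system with integral left-hand sides for a nonempty polyhedron $P$, then every TDI system for $P$ arises from $T$ by (A) and (D). If $P$ is full-dimensional, then applying (D) to $T$ as long as possible gives the Schrijver system.*

**Proof.** For (S) and (E) see [4, §2.6 and Theorem 2.5]; a translation does not change the optimal dual solutions. Under (A), old optimal dual solutions stay optimal. Under (D), the deleted inequality can be replaced in any dual solution by the combination dominating it.

By definition, a TDI system for $P$ dominates every valid inequality with integral left-hand side. So we may add the inequalities of such a system to $T$ and then delete those of $T$. For the same reason, a subsystem of $T$ to which (D) does not apply has no proper subsystem that is a TDI system for $P$. □

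## 2. Operations

All polyhedra in this section are rational and nonempty. We work backwards from a given polyhedron, adding variables until it becomes a product of a simplex and an orthant.

### 2.1. Lifting

Let $R$ be a subring of $\mathbb Q$ containing $\mathbb Z$. An *$R$-form* is a function $ax+\alpha$ in which the entries of $a$ lie in $R$ and $\alpha$ is any rational number. An *$R$-map* is a map whose coordinates are $R$-forms. An *$R$-equivalence* is a bijection between two polyhedra such that both it and its inverse are restrictions of $R$-maps.

Let $f_1,f_2,g_1,g_2$ be $R$-forms with $f_i\le g_j$ on $P$ for all $i,j$. The polyhedron

$$P'=\{(x,t):\ x\in P,\ \ \max(f_1(x),f_2(x))\le t\le\min(g_1(x),g_2(x))\} \tag{2}$$

is an *elementary $R$-lift* of $P$. We also allow both upper bounds to be omitted. In either case, dropping $t$ maps $P'$ onto $P$. An *$R$-lift* $\pi:Q\to P$ is a composite of finitely many such projections and $R$-equivalences; we also call $Q$ an $R$-lift of $P$. The lift is *linear* if $\pi$ is. When $R$ is not mentioned, it is $\mathbb Z$.

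Elementary lifts are related to chimney polytopes [9] and segmental fibrations [2]. We use them because they survive arbitrary restrictions and can be undone by (E).

**Lemma 2.1.** *Let $\pi:Q\to P$ be an $R$-lift and let $\varphi:\tilde P\to P$ be an $R$-map. Then*
$$\tilde Q=\{(x,z)\in\tilde P\times Q:\ \varphi(x)=\pi(z)\}$$
*is an $R$-lift of $\tilde P$ under $(x,z)\mapsto x$. In particular, $\pi^{-1}(\tilde P)$ is an $R$-lift of any polyhedron $\tilde P\subseteq P$, and $Q\times P''$ is an $R$-lift of $P\times P''$ for any polyhedron $P''$.*

**Proof.** If $\pi$ is an $R$-equivalence, then $\tilde Q$ is the graph of an $R$-map on $\tilde P$, and so is $R$-equivalent to $\tilde P$. If $\pi$ is the projection of (2), then $\tilde Q$ is $R$-equivalent to the elementary $R$-lift of $\tilde P$ given by the forms $f_i\circ\varphi$ and $g_j\circ\varphi$. For a composite, treat the factors one at a time, starting at $P$. □

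**Proposition 2.2.** *An elementary lift $P'$ has a TDI system with integral left-hand sides in which every coefficient of $t$ is $0$, $1$ or $-1$.*

**Proof.** Take any TDI system for $P'$ with integral left-hand sides, and let $ax+kt\le\gamma$ be one of its inequalities with $k\ge2$. The upper bounds in (2) must then be present. The inequality remains valid on
$$\{(x,t):x\in P,\ t\le g_1(x),\ t\le g_2(x)\},$$
because raising $t$ to $\min(g_1(x),g_2(x))$ gives a point of $P'$. By Farkas' lemma there are $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=k$ such that
$$ax+\lambda_1g_1(x)+\lambda_2g_2(x)\le\gamma\quad\text{on }P.$$
Since $k\ge 2$, we may assume that $\lambda_1\ge1$. On $P'$ we then have $(k-1)t\le(\lambda_1-1)g_1(x)+\lambda_2g_2(x)$. Hence both
$$t-g_1(x)\le0\qquad\text{and}\qquad ax+g_1(x)+(k-1)t\le\gamma$$
are valid for $P'$. They have integral coefficients on the variables, and their sum is the original inequality. Add them by (A) and delete the original by (D).

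The case $k\le-2$ is handled in the same way with $f_1$ and $f_2$. After finitely many steps all coefficients of $t$ are $0$ or $\pm1$. □

### 2.2. Adding transportation variables

A *table* is a matrix of new nonnegative variables with prescribed row and column sums.

**Lemma 2.3.** *Let $r_1,\dots,r_m$ and $s_1,\dots,s_n$, with $m,n\ge1$, be $R$-forms that are nonnegative on $P$ and satisfy $\sum r_i=\sum s_j$ on $P$. Adjoining a table with row sums $r_i(x)$ and column sums $s_j(x)$ gives an $R$-lift of $P$.*

**Proof.** We use induction on $m+n$. If $m=1$ or $n=1$, the entries are $R$-forms in $x$ and we have an $R$-equivalence. If $m=n=2$, the table is determined by its first entry $t$, and its nonnegativity reads
$$\max(0,\,r_1-s_2)\le t\le\min(r_1,s_1).$$
This is an elementary $R$-lift, since $r_1-s_2\le r_1$ and $r_1-s_2=s_1-r_2\le s_1$ on $P$.

Otherwise we may assume that $m\ge3$. First adjoin a table with row sums $r_1+r_2,r_3,\dots,r_m$ and column sums $s_j$. Then adjoin a table with row sums $r_1,r_2$ whose column sums are the entries in the first row of the previous table. Dropping that first row is an equivalence. □

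For a nonzero vector $w$ of nonnegative integers and a rational $\beta>0$, put
$$W(w,\beta)=\{x\ge0:\ wx=\beta\}.$$
Call a polyhedron *good* if it has a lift $W(w,\beta)$ in which $w$ is a 0–1 vector. Our aim is to prove that all polyhedra are good.

A polyhedron with a good lift is good. Also, if $P$ is good, then so is $cP$ for every rational $c>0$. To see this, multiply every polyhedron in the chain by $c$ and replace every form $ax+\alpha$ by $ax+c\alpha$.

**Lemma 2.4.** *Let $p\ge2$ be an integer, and let every entry of $w$ be $0$, $1$ or $p$. Then $W(w,\beta)$ has a lift $W(w',\beta/p)$ in which $w'$ is a 0–1 vector.*

**Proof.** Let $I=\{i:w_i=1\}$ and $J=\{j:w_j=p\}$. If $I$ is empty, take $w'=w/p$. Otherwise the form $s=\beta/p-\sum_{j\in J}x_j$ satisfies $ps=\sum_{i\in I}x_i$ on $W(w,\beta)$. Adjoin a table with $p$ rows $z^1,\dots,z^p$, each of sum $s$, and with column sums $x_i$ $(i\in I)$.

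Next adjoin a table indexed by $I\times I$ whose row sums are the entries of $z^1$ and whose column sums are those of $z^2$. Then adjoin a table indexed by $I^2\times I$ whose row sums are the entries of the previous table and whose column sums are those of $z^3$. Continue until a table $z$ indexed by $I^p$ is reached.

All earlier entries, and all $x_i$ with $i\in I$, are nonnegative integer combinations of the entries of $z$, so they may be dropped. The conditions that remain are nonnegativity and
$$\sum_{\omega\in I^p}z_\omega+\sum_{j\in J}x_j=\beta/p.\qquad\square$$

### 2.3. Splitting variables and imposing equations

The next proof adapts the Riesz decomposition argument behind the theorem of Effros, Handelman and Shen on dimension groups [7]. An *orthant* is a set $\mathbb R^N_+$ with $N\ge0$.

**Lemma 2.5.** *For every integral matrix $B$, the cone $\{x\ge0:Bx=0\}$ has a linear lift that is an orthant.*

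**Proof.** First let $K=\{x\ge0:cx=0\}$. We use induction on $M=\max|c_i|$ and, for fixed $M$, on the number of $i$ with $|c_i|=M$. If $c$ does not have entries of both signs, the equation only sets some variables to zero, and we are done. Otherwise we may assume that $c_1=M$. Put $J=\{j:c_j<0\}$. On $K$ we have
$$Mx_1\le\sum_{j\in J}|c_j|x_j\le M\sum_{j\in J}x_j .$$
We may therefore adjoin a table with two rows $u,v$, row sums $x_1$ and $\sum_Jx_j-x_1$, and column sums $x_j$ $(j\in J)$. Drop $x_1=\sum_Ju_j$ and $x_j=u_j+v_j$ $(j\in J)$. What remains is the set of nonnegative solutions of
$$\sum_{j\in J}(M+c_j)u_j+\sum_{j\in J}c_jv_j+\sum_{i\notin J\cup\{1\}}c_ix_i=0 .$$
The coefficient $c_1$ has been replaced by numbers in $\{0,\dots,M-1\}$, so induction applies.

For several equations, first lift the cone defined by all but the last of them to an orthant. The last equation becomes a homogeneous integral equation on this orthant. Now apply Lemma 2.1 and the case just proved. □

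**Proposition 2.6.** *Every polyhedron has a lift of the form $W(w,1)$. Every cone $\{x:Ax\le0\}$ has a lift that is an orthant.*

**Proof.** Write $P=\{x:Ax\le b\}$ with $A$ and $b$ integral. Adjoining $t_i\ge\max(0,x_i)$ is an elementary lift, and it expresses $x_i$ as the difference of the nonnegative variables $t_i$ and $t_i-x_i$. Adding slack variables is an equivalence. So $P$ has a lift $\{z\ge0:Bz=b\}$ with $B$ integral. If $b=0$, Lemma 2.5 gives the second assertion.

In general this lift is equivalent to the section $s=1$ of the cone $\{(z,s)\ge0:Bz=bs\}$. Lift that cone linearly to an orthant. On the orthant, $s$ becomes a linear function with a nonnegative integral coefficient vector $w$, which is nonzero because $P$ is nonempty. By Lemma 2.1, $W(w,1)$ is a lift of the section. □

### 2.4. Dividing a form by an integer

It remains to remove the weights $w_i$. For a form $h$ and a positive integer $q$, put
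$$P[h/q]=\{(x,y):\ x\in P,\ h(x)=qy\}.$$
Call $q$ *harmless* if $P[h/q]$ is good for every good $P$ and every form $h$. The number 1 is harmless. A product of harmless numbers is harmless, since the divisions can be made in succession.

We prove by induction that every $p$ is harmless. (A reduction of the largest prime divisor is used for triangulations of cones in [17].) The first step shows that we may treat the numbers below $p$ as units. In the next two lemmas, $p\ge2$ is an integer and
$$R=\mathbb Z[1/(p-1)!].$$

**Lemma 2.7.** *Suppose that $1,\dots,p-1$ are harmless. Then every polyhedron with a good $R$-lift is good.*

**Proof.** Let $\varphi$ be an $R$-map and let $G=\{(x,\varphi(x)):x\in P\}$. We claim that $P$ is good if and only if $G$ is.

Choose a power $q$ of $(p-1)!$ such that $q\varphi$ is a $\mathbb Z$-map. Then $q$ is harmless. The graph $G$ arises from $P$ by dividing the coordinates of $q\varphi$ by $q$, one at a time. So $G$ is good if $P$ is. Conversely, let $G$ be good and adjoin the variables $x_i'=x_i/q$. The result is good. On it, $x=qx'$ and $\varphi(x)=\varphi(qx')$ are $\mathbb Z$-maps of $x'$, so it is equivalent to $\frac1qP$. Hence $\frac1qP$ and $P$ are good, and the claim is proved.

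The graph of an $R$-equivalence is also the graph of its inverse. So of two $R$-equivalent polyhedra, either both or neither are good.

Finally, let $P'$ be a good elementary $R$-lift of $P$. Let $\varphi$ list its bounds $f_i,g_j$, and let $G$ and $G'$ be the graphs of $\varphi$ over $P$ and $P'$. By the claim, $G'$ is good. The bounds on $t$ are coordinates of $G$, so $G'$ is an elementary $\mathbb Z$-lift of $G$. Thus $G$ is good, and by the claim so is $P$. The lemma follows by going down the chain. □

The second step resolves one congruence modulo $p$ using generators of size at most $p$.

**Lemma 2.8.** *Let $h_1,\dots,h_N\in\{0,\dots,p-1\}$. The cone*
$$K(h_1,\dots,h_N)=\Big\{(x,y):\ x\ge0,\ \sum h_ix_i=py\Big\}$$
*has a linear $R$-lift $\pi$ from an orthant such that, for every unit vector $e$, the $x$-part of $\pi(e)$ is an integral vector whose entries sum to at most $p$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. A variable with $h_i=0$ splits off as a factor $\mathbb R_+$. So assume that $1\le h_1\le\dots\le h_N$. If $N=1$, the $R$-equivalence $z\mapsto(pz,h_1z)$ has the required property.

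Let $N\ge2$, and put
$$c=p-h_N,\qquad \sigma=\sum_{i<N}h_ix_i,\qquad \tau=cx_N,\qquad d=y-x_N .$$
The numbers $c$, $h_i$ and $p-1$ are units of $R$. On the cone we have $\sigma\ge0$, $\tau\ge0$ and $\sigma=\tau+pd$. It follows that $\tau+jd\ge0$ for $0\le j\le p$.

We make two elementary $R$-lifts. First adjoin $t$ with
$$\max(0,-d)\le t\le\min(\tau,\ \tau+(p-1)d).$$
The four conditions $f_i\le g_j$ are the inequalities $\tau+jd\ge0$ for $j=0,1,p-1,p$. In terms of the $R$-form $t'=(\tau-t)/(p-1)$, the new constraints say that both $t$ and $t'$ are at least $\max(0,-d)$. So we may next adjoin $b$ with
$$\max(0,-d)\le b\le\min(t,t').$$
These constraints imply those of the first lift. With
$$a=b+d,\qquad \mu_1=t-b,\qquad \mu_2=(p-1)(t'-b),$$
they say exactly that $a,b,\mu_1,\mu_2\ge0$. Moreover,
$$\tau=\mu_1+\mu_2+pb,\qquad \sigma=\mu_1+\mu_2+pa. \tag{3}$$

By (3) and Lemma 2.3, we may adjoin a table with row sums $\mu_1,\mu_2,pa$ and column sums $h_ix_i$ $(i<N)$. Write the three entries of its $i$th column as $ch_iz_{1i}$, $ch_iz_{2i}$ and $h_ix_i'$, and write $b=cz_0$. Then $(x',a,z)$ is given by $R$-forms and lies in
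$$K(h_1,\dots,h_{N-1})\times\mathbb R_+^{2N-1}. \tag{4}$$
The old variables are recovered by
$$x_i=x_i'+c(z_{1i}+z_{2i})\quad(i<N),\qquad x_N=pz_0+\sum_{i<N}h_i(z_{1i}+z_{2i}), \tag{5}$$
$$b=cz_0,\qquad y=x_N+a-b,\qquad t=b+c\sum_{i<N}h_iz_{1i}.$$
Conversely, apply these formulas to any point of (4). Then $x\ge0$ and $a,b\ge0$, and
$$\sum_{i\le N}h_ix_i=pa+c(x_N-pz_0)+h_Nx_N=py .$$
Also $b+d=a$, and $\mu_l=c\sum_{i<N}h_iz_{li}\ge0$ for $l=1,2$. So all the constraints hold, and the lifted cone is $R$-equivalent to (4).

Lift the first factor of (4) by induction. By (5), a unit vector belonging to that factor has $x$-part $(x',0)$, which is as required. The unit vector of $z_0$ has $x$-part $pe_N$. The unit vectors of $z_{1i}$ and $z_{2i}$ have $x$-part $ce_i+h_ie_N$, and
$$c+h_i=p-(h_N-h_i)\le p.\qquad\square$$

**Proposition 2.9.** *Every positive integer is harmless.*

**Proof.** Suppose that $1,\dots,p-1$ are harmless. Let $P$ be good and let $h$ be a form. By Lemma 2.1, a lift $\rho:S\to P$ gives a lift $S[(h\circ\rho)/p]$ of $P[h/p]$. We may therefore assume that $P=W(w,\beta)$, where $w$ is a 0–1 vector.

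Write $h=\sum h_ix_i+\alpha$. Replacing $y$ by $y-\sum\lfloor h_i/p\rfloor x_i-\alpha/p$ is an equivalence, so we may assume that $0\le h_i<p$ and $\alpha=0$. Then
$$P[h/p]=\{(x,y)\in K(h_1,\dots,h_N):\ wx=\beta\}.$$

By Lemmas 2.8 and 2.1, this polyhedron has an $R$-lift $W(w',\beta)$. Each entry of $w'$ is the value of $wx$ at the image of a unit vector, and so lies in $\{0,1,\dots,p\}$. The entries $1,\dots,p-1$ are units of $R$, so rescaling the corresponding variables to have weight 1 is an $R$-equivalence. All weights are now $0$, $1$ or $p$. The resulting polyhedron is good by Lemma 2.4, and $P[h/p]$ is good by Lemma 2.7. □

**Theorem 2.10.** *Every nonempty rational polyhedron is good.*

**Proof.** By Proposition 2.6 it suffices to consider $W(w,1)$. Let $\bar w$ be the 0–1 vector with the same support as $w$. Start from the good polyhedron $\{z\ge0:\bar wz=1\}$, and adjoin $x_i=z_i/w_i$ for each $i$ in the support. The result is good by Proposition 2.9. Dropping these $z_i=w_ix_i$ shows that it is equivalent to $W(w,1)$. □

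### 2.5. Fourier–Motzkin elimination

We first collect all the equivalences at the top of the chain.

**Lemma 2.11.** *Let $P\subseteq\mathbb R^n$ be full-dimensional. There are full-dimensional polyhedra $P_j\subseteq\mathbb R^{n+j}$, $0\le j\le r$, such that $P_0=P$, each $P_j$ with $j\ge1$ is an elementary lift of $P_{j-1}$, and $P_r$ is defined by*
$$Uz+u\ge0,\qquad \sum_{i\in I}(Uz+u)_i\le 1/k . \tag{6}$$
*Here $U$ is integral with determinant $\pm1$, $u$ is rational, and $k$ is a positive integer. The last inequality is omitted if $I$ is empty, and $I$ can be taken empty if $P$ is a cone.*

**Proof.** By Theorem 2.10, $P$ has a lift $W(w,l/k)$ with $w$ a 0–1 vector and $l,k$ positive integers. By Lemma 2.4 with $p=l$, we may assume that $l=1$. Solving the equation for one variable gives an equivalent full-dimensional polyhedron $Q=\{y\ge0:\sum_{i\in I}y_i\le1/k\}$. If $P$ is a cone, take for $Q$ the orthant of Proposition 2.6.

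Go up the chain from $P$ to $Q$, keeping a full-dimensional $P_j$ equivalent to the current member. When the next member is an elementary lift, compose its bounds with the equivalence. This gives an elementary lift $P'$ of $P_j$ that is equivalent to the next member. If $P'$ is full-dimensional, put $P_{j+1}=P'$.

If it is not, then $P'$ lies in a hyperplane. Since $P_j$ is full-dimensional, this hyperplane is the graph of an affine function $\ell$. At each point of $P_j$ the function $\ell$ equals $f_1$ or $f_2$, so it is identically equal to one of them. Thus $P'$ is equivalent to $P_j$, and the step can be skipped.

At the end, $P_r$ and $Q$ are equivalent and both are full-dimensional. The two maps of the equivalence are then inverse on the whole space, so their integral linear parts have determinant $\pm1$. □

**Theorem 2.12.** *For every full-dimensional rational polyhedron $P\subseteq\mathbb R^n$ there is a system (6) in variables $z_1,\dots,z_{n+r}$ with the following property. Eliminate $z_{n+r},\dots,z_{n+1}$ in this order, and after each elimination apply (D) as long as possible. Then each variable has only coefficients $0$, $1$ and $-1$ when it is eliminated, and the final system is the Schrijver system for $P$.*

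**Proof.** Take the polyhedra of Lemma 2.11, and let $T_j$ be the Schrijver system for $P_j$. The system (6) is TDI, has integral left-hand sides and is irredundant, so it is $T_r$.

Let $j\ge1$. By Lemma 1.1, $T_j$ is a subsystem of the system for $P_j$ given by Proposition 2.2. Hence (E) applies to the last variable of $T_j$. It gives a TDI system for $P_{j-1}$ with integral left-hand sides. By Lemma 1.1 again, the deletions reduce this system to $T_{j-1}$. □

**Theorem 2.13.** *A feasible rational system is TDI if and only if it can be derived from a simplex system by a finite sequence of the operations (S), (E), (A) and (D).*

**Proof.** Sufficiency is part of Lemma 1.1. For necessity, let $P\subseteq\mathbb R^m$ be the polyhedron of a feasible TDI system, and let $n$ be its dimension. The affine hull of $P$ is rational, so a substitution (S) takes $P$ to $P_0\times\{0\}$, where $P_0\subseteq\mathbb R^n$ is full-dimensional.

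Apply Theorem 2.12 to $P_0$, carrying along $m-n$ further variables with the inequalities $x_i\ge0$ and $x_i\le0$. The initial system arises from a simplex system by (S). The final one is a TDI system for $P_0\times\{0\}$ with integral left-hand sides. Undo the substitution, and pass to the given system by Lemma 1.1. □

For cones, the result describes all minimal Hilbert bases. The *minimal Hilbert basis* of a pointed rational cone is the smallest set of its integral vectors that generates all of them under addition.

**Corollary 2.14.** *The minimal Hilbert basis of any pointed rational cone $C\subseteq\mathbb R^n$ is obtained from a basis of some lattice $\mathbb Z^{n+r}$ in $r$ rounds of the following kind. At the start of a round, every vector has last coordinate $0$, $1$ or $-1$. Keep the vectors of the first kind, and replace the others by all sums of one of the second kind and one of the third. Drop the last coordinate, and successively discard vectors that are nonnegative integer combinations of the others.*

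**Proof.** The polar of $C$ is full-dimensional, and the left-hand sides of its Schrijver system form the minimal Hilbert basis of $C$ [14]. Apply Theorem 2.12 with $I$ empty. Every inequality that occurs is tight at the projection of the apex of (6), so domination depends only on the left-hand sides. □

The number of variables cannot be polynomially bounded. A simplex system in $N$ variables has at most $N+1$ vertices, so the $n$-cube needs $N\ge2^n-1$.

### 2.6. Scaling the right-hand sides

Call a derivation *integral* if $\beta$, all translation vectors and all added inequalities are integral. If $Ax\le b$ is a feasible TDI system with $A$ integral, then the derivation in Theorem 2.13 has integral left-hand sides throughout. Multiplying all right-hand sides and translations by a common denominator $k$ gives an integral derivation of $Ax\le kb$. The factor $k$ cannot be avoided.

**Proposition 2.15.** *There is a feasible TDI system with integral data that has no integral derivation.*

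**Proof.** Consider the property that every integral point of $2P$ is a sum of two integral points of $P$. It holds for (1) when $\beta$ is integral, and it is preserved by (A), (D) and integral substitutions.

Suppose that (E) takes an integral system for $P'$ to one for $P$, and let $x\in2P$ be integral. The fibre of $2P'$ over $x$ is a nonempty interval whose finite endpoints are integers, so it contains an integral point. Decomposing this point and projecting shows that the property passes from $P'$ to $P$.

The tetrahedron $P$ with vertices $(0,0,0)$, $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ lacks the property. Its only integral points are its vertices, which have even coordinate sums, while $(1,1,1)\in2P$. Its Schrijver system has integral data and is the required example. □

The scaling is closely tied to the theorem of Knudsen, Mumford and Waterman, of which we obtain a new proof. An integer $n$-simplex in $\mathbb R^n$ is *unimodular* if its volume is $1/n!$.

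**Corollary 2.16** ([11]). *For every full-dimensional integer polytope $P\subseteq\mathbb R^n$ there is a positive integer $k$ such that $kP$ has a triangulation into unimodular simplices.*

**Proof.** Take the chain and the integer $k$ of Lemma 2.11. Define $s:P\to P_r$ by giving each new variable in turn its least possible value $\max(f_1,f_2)$. A point of $P_r$ lies in $s(P)$ exactly when, for each of the $r$ lifts, one of the valid inequalities $t\ge f_1$, $t\ge f_2$ is tight. So $s(P)$ is a union of faces of $P_r$. These faces are bounded, and hence are simplices. Projection maps $s(P)$ bijectively onto $P$, so their images triangulate $P$.

On each $n$-simplex $T$ of this triangulation, $s$ is affine. At every point it agrees with one of finitely many $\mathbb Z$-maps, so on $T$ it is a $\mathbb Z$-map. Thus $T$ is equivalent to a bounded $n$-dimensional face of (6), and $kT$ is a translate of a unimodular simplex.

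Finally, the vertices of $kP_r$ differ by integral vectors. The same is therefore true of the vertices of the triangulation of $kP$. These include the vertices of $kP$, so all of them are integral. □

### 2.7. Deleting inequalities

Operation (D) does not change the polyhedron, but Theorem 2.13 fails without it.

**Proposition 2.17.** *Some feasible TDI system cannot be derived from a simplex system by (S), (E) and (A) alone.*

**Proof.** Consider the property that every integral $w$ with a finite optimum has an integral optimal dual solution supported on linearly independent rows. Simplex systems have it by total unimodularity, and (S) and (A) preserve it.

For (E), take such a solution for the objective $(w,0)$ before the elimination. The multipliers of the rows with coefficient $1$ have the same sum as those of the rows with coefficient $-1$. As in [4], any nonnegative integral matrix with these two lists as row and column sums gives an integral optimal dual solution after the elimination. Choose a vertex of this transportation polytope. Its support is a forest, so the corresponding sums of rows, together with the rows of coefficient $0$ in use, are linearly independent.

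Bruns, Gubeladze, Henk, Martin and Weismantel [3] found a pointed cone in $\mathbb R^6$ with an integral point that is not a nonnegative integer combination of six members of its minimal Hilbert basis $H$. The system $\{hx\le0:h\in H\}$ is TDI and lacks the property. □

We do not know whether the deletions in Theorem 2.12 can always be postponed until after the last elimination.
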